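\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{informal}{Informal Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Var}{\mathrm{Var}}

\title{Characterizing Generalization on Product Distributions:\\
Interim Width, Anonymous Problems, and Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper identifies the complexity measure that governs generalization when the data dimensions are independent. It is the \emph{interim width} $W$ of the hypothesis class: the largest Gaussian width, over product distributions, of the conditional expectations of the hypotheses given one coordinate. We prove two bounds for \emph{every} class of $[0,1]$-valued hypotheses:
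(1) from any number $N$ of samples, the product empirical distribution estimates all hypotheses with error $O\big((W+1)/\sqrt N\big)$;
(2) for all large $N$, every algorithm has error $\Omega\big(W/\sqrt N\big)$.
The constants are universal, and the number of dimensions may even be infinite. Hence $W^2$ is, up to constants, the best coefficient $d$ in a sample complexity bound $d/\epsilon^2$. This answers a question of Holzman, Moran, and Shlimovich (2026) for product distributions.

As an application, anonymous problems with $n$ non-identical agents and $k$ types have sample complexity $\Theta(k\min\{n,k\}/\epsilon^2)$. This tight bound needs both independence and the structure of the hypotheses, as asked for by Guo, Huang, Tang, and Zhang (COLT 2021). We also give a localized bound for optimization and an extension to Bayesian networks.
\end{abstract}

\section{Introduction}

\begin{quote}
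\em When solving a given problem, try to avoid solving a more general problem as an intermediate step.
\hspace*{\fill} --- Vapnik \cite{Vap95}
\end{quote}

\noindent
Sample complexity bounds typically have the form $d/\epsilon^2$, where $\epsilon$ is the target error and $d$ counts the degrees of freedom of the problem. For uniform convergence under arbitrary distributions, the right $d$ is known. It is the VC dimension for a class of events, and a squared Gaussian width for a class of bounded functions \cite{GZ91}.

In auctions, optimal stopping, and many other Bayesian optimization problems, a data point consists of $n$ independent values. Independence can reduce the degrees of freedom exponentially, or from infinite to finite. The size of the reduction, however, has been determined only for particular families of problems.

\subsection{Generalization from Independence}

Guo, Huang, Tang, and Zhang \cite{GHTZ21} proposed a theory of generalization on product distributions, building on work on auctions \cite{CD17,GW18,GHZ19}. They studied the product of the empirical marginals, and the hypothesis that is optimal for it, called the \emph{product empirical reward maximizer} (PERM). They showed that $O(nk/\epsilon^2)$ samples suffice if each coordinate has $k$ possible values, and that $\tilde O(n/\epsilon^2)$ suffice for strongly monotone problems. These bounds are tight for the hardest problem in each family, up to logarithms in the second case. They do not distinguish easy classes from hard ones. Guo et al.\ asked whether some natural problem has a tight bound that needs both independence and the complexity of the hypotheses, and Lin \cite{Lin22} asked for bounds that combine the two.

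A second line of work \cite{CD17,LM19,CM24,HMS26} replaces one marginal at a time. For a class of events, the relevant parameter is the \emph{linear VC dimension} $L$, the size of the largest shattered subset of an axis-parallel line. The sample complexity lies between $\Omega(L/\epsilon^2)$ and $O(n^2L/\epsilon^2)$. Holzman, Moran, and Shlimovich \cite{HMS26} asked for an invariant that governs the rate, and in particular one that tells when a dependence on $n$ is necessary.

\subsection{Our Contributions: the Degrees of Freedom on Product Distributions}

These questions have a common core.

\begin{quote}
\emph{Given a hypothesis class, how many degrees of freedom does it have on product distributions?}
\end{quote}

\paragraph{Our Results.}
Fix a product distribution. Borrowing a term from auction theory, call the expected reward of a hypothesis, as a function of one coordinate, its \emph{interim function}. The $n$ centered interim functions of a hypothesis form a vector in a Hilbert space. The \emph{interim width} $W$ of a class is the Gaussian width of the set of these vectors, maximized over product distributions. Each vector records only the additive part of a hypothesis, but this turns out to be enough.

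\begin{informal}
For every hypothesis class, $O\big((W^2+\log\frac1\delta)/\epsilon^2\big)$ samples suffice to estimate all hypotheses within $\epsilon$, with probability $1-\delta\ge\frac12$, on any product distribution. For all small enough $\epsilon$, expected error $\epsilon$ requires $\Omega(W^2/\epsilon^2)$ samples. The constants depend on neither the class nor $n$.
\end{informal}

The same quantity characterizes the task of choosing a near-optimal hypothesis when hypotheses may carry known costs. For a fixed problem without costs, we prove a localized bound. On finite domains, it determines the leading term of the optimal regret up to a universal constant (Section~\ref{sec:local}).

The bounds $nk/\epsilon^2$ and $n^2L/\epsilon^2$, as well as the classical VC bound, follow from short estimates of $W$. Other estimates give new results. Call a problem \emph{anonymous} if permuting the coordinates does not change the rewards. The coordinates need not be identically distributed.

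\begin{informal}
Anonymous problems with $k$ types have sample complexity $\Theta(k\min\{n,k\}/\epsilon^2)$.
\end{informal}

Without independence the coefficient is $\binom{n+k-1}{k-1}$, and without anonymity it is $nk$. With both, it stops growing with $n$. This answers the question of Guo et al.

Finally, the upper bound extends to Bayesian networks with a known graph, provided that every configuration of a node and its parents has probability at least $\beta$. For constant $\beta$, the extension costs only $O(\log n)$ extra samples.

\begin{informal}
On such a network with constant $\beta$, fix any map from the data to $m$ bits. Then $O(m/\epsilon^2+\log n)$ samples suffice to estimate all functions of these bits simultaneously.
\end{informal}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
& \textbf{This paper} & Previous results\\ \hline
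Any class & $\Theta(W^2/\epsilon^2)$ & $O(nk/\epsilon^2)$ \cite{GHTZ21}; $O(n^2L/\epsilon^2)$ for events \cite{HMS26}\\ \hline
Anonymous, $k$ types & $\Theta(k\min\{n,k\}/\epsilon^2)$ & $O(nk/\epsilon^2)$ \cite{GHTZ21}; $O(k^{4k}\log^{2k}(k/\epsilon)/\epsilon^2)$ \cite{DKS16}\\ \hline
$m$ bits of a network & $O(m/\epsilon^2+\log n)$ & $O(2^m/\epsilon^2)$ (folklore); $\tilde O(n/\epsilon^2)$ \cite{BGMV20}\\ \hline
\end{tabular}
\caption{Sample complexity bounds. The first row assumes $W\ge1$, and its lower bound is for small $\epsilon$. The algorithm of \cite{DKS16} sees only the histogram of each sample. The last row has constant $\beta$.}
\end{table}

\paragraph{Our Techniques.}
The interim functions are the first-order terms of the estimation error, so the lower bound is a local asymptotic calculation. The difficulty is the upper bound, because the higher-order terms are not small. For example, take the uniform distribution on $\{\pm1\}^n$ and the class of all even functions. Every interim function is constant. Yet if $N\ll n$, the empirical mean $\mu$ has $\|\mu\|^2\approx n/N$, and the even event $|\langle\mu,\bt\rangle|\ge\|\mu\|^2/2$ is estimated with error close to $1$. An expansion around the true distribution therefore cannot prove the theorem.

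We show that higher-order errors are always accounted for by first-order errors at \emph{other} product distributions. We join the sample to an independent ghost sample by a random path of product distributions. At each time, the velocity of the path is unpredictable given its position. The idea comes from the Maurey--Pisier proof of Gaussian concentration \cite{Pis86}. The new step is a path that works for samples from arbitrary distributions. We rotate the square roots of the sample weights along great circles, and exchange a sample point for its ghost at the moment its weight vanishes.

\section{Preliminaries}

\subsection{Model}

We follow the model of \cite{GHTZ21}. A class $\HH$ consists of measurable hypotheses $h:T_1\times\dots\times T_n\to[0,1]$. For a distribution $\bQ$, write $h(\bQ)$ for the expectation of $h$, and let
\[
\opt(\bQ)=\sup_{h\in\HH}h(\bQ),\qquad \|\bP-\bQ\|_\HH=\sup_{h\in\HH}|h(\bP)-h(\bQ)|.
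\]
An algorithm receives $N$ i.i.d.\ samples from an unknown $\bD=D_1\times\dots\times D_n$. The \emph{product empirical distribution} is $\bE=E_1\times\dots\times E_n$, where $E_i$ is the empirical distribution of coordinate $i$.

We consider two tasks. An \emph{estimator} outputs an estimate of $h(\bD)$ for every $h\in\HH$, and its error is the supremum of the absolute errors. A \emph{learner} is given a bounded cost function $c:\HH\to\R$, possibly zero, and selects one hypothesis to maximize $h(\bD)-c(h)$. Its \emph{regret} is its shortfall from the supremum. The PERM maximizes $h(\bE)-c(h)$; we assume that a maximizer exists.

To avoid measurability issues, we assume that $\HH$ is countable or the domain is finite. Bounds on suprema then pass from finite subclasses to $\HH$ by monotone convergence. The dimension $n$ is finite unless stated otherwise.

The expectation $h(\bQ)$ is linear in each marginal. Hence, if $Q_1,\dots,Q_n$ are independent random distributions, then
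\begin{equation}\label{eq:multi}
\E\, h(Q_1\times\dots\times Q_n)=h(\E Q_1\times\dots\times\E Q_n).
\end{equation}
In particular, $\E\,h(\bE)=h(\bD)$.

\subsection{Interim Width}

For a product distribution $\bQ$, the centered \emph{interim functions} of $h$ are
\[
h_i^{\bQ}(x)=\E_{\bt\sim\bQ}\big[h(x,\bt_{-i})\big]-h(\bQ),\qquad x\in T_i.
\]
Let $G^{\bQ,1},\dots,G^{\bQ,n}$ be independent centered Gaussian processes indexed by hypotheses, with covariances
\[
\E\big[G^{\bQ,i}_hG^{\bQ,i}_f\big]=\E_{x\sim Q_i}\big[h_i^\bQ(x)f_i^\bQ(x)\big].
\]
Their sum is denoted by $G^\bQ$. For finitely supported $\bQ$, we can use independent standard Gaussians $g_{ix}$ and write
\begin{equation}\label{eq:explicit}
G_h^\bQ=\sum_{i=1}^n\sum_{x}\sqrt{Q_i(x)}\;h_i^\bQ(x)\,g_{ix}.
\end{equation}

\begin{definition}
The \emph{interim width} of $\HH$ is $W=W(\HH)=\sup_\bQ\E\sup_{h\in\HH}G_h^\bQ$, where $\bQ$ ranges over product distributions.
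\end{definition}

The sum $\sum_ih_i^\bQ(t_i)$ is the orthogonal projection of $h-h(\bQ)$ onto the additive functions in $L_2(\bQ)$, known as the H\'ajek projection \cite{Haj68}. Therefore
\begin{equation}\label{eq:var}
\Var\big(G_h^\bQ-G_f^\bQ\big)\le\Var_\bQ(h-f),\qquad \Var\big(G_h^\bQ\big)\le\tfrac14.
\end{equation}
For any fixed $f\in\HH$ we have $\sup_h|G_h|\le\sup_hG_h-\inf_hG_h+|G_f|$. By symmetry,
\begin{equation}\label{eq:abs}
\E\sup_h|G_h^\bQ|\le2\,\E\sup_hG_h^\bQ+\tfrac12.
\end{equation}

\subsection{Examples}\label{sec:examples}

To bound $W$ it suffices to consider finitely supported $\bQ$. Indeed, by the law of large numbers, the covariances at any $\bQ$ are limits of those at its product empirical distributions.

\paragraph{Finite Domains.}
If $|T_i|\le k$, then \eqref{eq:explicit} is the inner product of a standard Gaussian in at most $nk$ dimensions with a vector of norm at most $\frac12$. Thus $W\le\frac12\sqrt{nk}$.

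\paragraph{Small Covering Numbers.}
By \eqref{eq:var} and Dudley's inequality \cite{BLM13},
\[
W=O\Big(\sup_\bQ\int_0^1\sqrt{\log\mathcal N(\HH,L_2(\bQ),r)}\,dr\Big),
\]
where $\mathcal N$ is the covering number and only product distributions $\bQ$ are needed. In particular, $W=O(\sqrt d)$ for VC dimension or pseudo-dimension $d$.

\paragraph{Linear VC Dimension.}
In each summand $G^{\bQ,i}$, move the supremum over $h$ inside the expectation over $\bt_{-i}$. What remains is the Gaussian width of the class on a single line. Hence $W=O(n\sqrt L)$ for a class of events. Finite $L$ is necessary for estimation, so for finite $n$ every estimable class of events has finite interim width.

\paragraph{Functions of a Statistic.}
Let $S(\bt)$ take finitely many values, and let $\HH$ consist of all $[0,1]$-valued functions of $S$. Let $\sigma_y^2$ be the variance of $G^\bQ$ at the indicator of $\{S=y\}$. Since $G_h^\bQ$ is linear in $h$, the best hypothesis selects the values $y$ whose Gaussians are positive. Therefore
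\begin{equation}\label{eq:stat}
\E\sup_hG_h^\bQ=\frac1{\sqrt{2\pi}}\sum_y\sigma_y.
\end{equation}

\subsection{Gaussian Inequalities}

\begin{lemma}\label{lem:gauss}
The following statements hold.
\begin{enumerate}
\item[(a)] Let $X_i$ be independent centered Gaussian vectors, let $0\le\alpha_i\le\alpha_i'$, and let $\Phi$ be convex. Then $\E\Phi(\sum_i\alpha_iX_i)\le\E\Phi(\sum_i\alpha_i'X_i)$.
\item[(b)] Let $X$ be a centered Gaussian vector with coordinate variances at most $\sigma^2$. Then $\E e^{\lambda\|X\|_\infty}\le\exp(\lambda\E\|X\|_\infty+\lambda^2\sigma^2/2)$ for $\lambda\ge0$.
\item[(c)] For $N\ge2$, a standard Gaussian in $\R^{N-1}$ has expected length at least $\sqrt N/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the second sum is distributed as the first plus an independent centered Gaussian, so Jensen's inequality applies. Part (b) is Gaussian concentration \cite[Chapter 5]{BLM13}. For (c), the expected lengths in $\R^{N-1}$ and $\R^N$ have product $N-1$, and the latter is at most $\sqrt N$.
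\end{proof}

\section{Arbitrary Hypothesis Classes}

\subsection{Matching Sample Complexity Bounds}

\begin{theorem}\label{thm:upper}
For every class $\HH$, every product distribution $\bD$, and every $N\ge2$,
\[
\E\sup_{h\in\HH}\big(h(\bE)-h(\bD)\big)\le\frac{4\pi W}{\sqrt N},
\qquad
\E\|\bE-\bD\|_\HH\le\frac{4\pi(2W+\frac12)}{\sqrt N}.
\]
Moreover, with probability at least $1-\delta$,
\[
\|\bE-\bD\|_\HH\le\frac{4\pi}{\sqrt N}\Big(2W+\tfrac12+\sqrt{\tfrac12\ln\tfrac1\delta}\Big).
\]
For every cost function, the expected regret of the PERM is at most $4\pi W/\sqrt N$. All these bounds also hold with countably many coordinates.
\end{theorem}

The theorem follows from a comparison of the whole error vector with a Gaussian vector. We allow a different number of samples in each coordinate, for use in Section~\ref{sec:bn}.

\begin{lemma}[Gaussian comparison]\label{lem:main}
Let $\HH$ be finite. Independently for each $i$, draw $N_i\ge2$ i.i.d.\ points from $D_i$ and an independent uniformly random unit vector $u_i\in\R^{N_i}$. Let $E_i$ give the $j$-th point weight $1/N_i$, and let $Q_i$ give it weight $u_{ij}^2$. Then, for both $\bP=\bE$ and $\bP=\bQ$, and for every convex $\Phi:\R^\HH\to\R$,
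\[
\E\,\Phi\Big(\big(h(\bP)-h(\bD)\big)_{h\in\HH}\Big)\le\E\,\Phi\Big(4\pi\sum_{i=1}^n\frac{G^{\bQ,i}}{\sqrt{N_i}}\Big).
\]
The expectation on the right is over both $\bQ$ and the Gaussians.
\end{lemma}

We first derive the theorem, and prove the lemma in Section~\ref{sec:rotation}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the three deviation bounds we may assume that $\HH$ is finite. Apply Lemma~\ref{lem:main} with $N_i=N$. The choice $\Phi(y)=\max_hy_h$ gives the first bound. The choice $\Phi(y)=\|y\|_\infty$ and \eqref{eq:abs} give the second.

For the third, let $X=\frac{\sqrt N}{4\pi}\|\bE-\bD\|_\HH$. Lemma~\ref{lem:main}, Lemma~\ref{lem:gauss}(b), and \eqref{eq:var} give
\[
\E e^{\lambda X}\le\exp\big(\lambda(2W+\tfrac12)+\lambda^2/8\big).
\]
Markov's inequality with $\lambda=4r$ yields $\Pr[X>2W+\frac12+r]\le e^{-2r^2}$.

With countably many coordinates, let $h^{(m)}=\E_\bD[h\mid t_1,\dots,t_m]$. Its interim functions under $Q_1\times\dots\times Q_m$ are the first $m$ interim functions of $h$ under $Q_1\times\dots\times Q_m\times\bD_{>m}$. Dropping independent centered summands cannot increase an expected maximum, so the class of the $h^{(m)}$ has width at most $W$. A draw from $\bE$ is unconditionally a draw from $\bD$. Hence $\E|h^{(m)}(\bE)-h(\bE)|\le\E_\bD|h^{(m)}-h|\to0$, and the three bounds pass to the limit.

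Finally, the PERM $\hat h$ satisfies $\hat h(\bE)-c(\hat h)\ge h(\bE)-c(h)$ for every fixed $h$. Taking expectations shows that its expected regret is at most $\E[\hat h(\bE)-\hat h(\bD)]$. Now use the first bound.
\end{proof}

There is a matching lower bound for each individual class. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\HH$ be any class on finitely or countably many coordinates, and let $0<w<W(\HH)$. There is a cost function such that, for all large enough $N$, every learner has expected regret at least $w/(4\sqrt N)$ on some product distribution. For the same $N$, every estimator has expected error at least $w/(8\sqrt N)$ on some product distribution.
\end{theorem}

To summarize, let $d(\HH)$ be the infimum of all $d$ such that expected regret $\sqrt{d/N}$ is achievable for all costs and all $N\ge2$. Then
\[
\tfrac1{16}\,W(\HH)^2\le d(\HH)\le16\pi^2\,W(\HH)^2,
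\]
including when $W(\HH)=\infty$. Likewise, a family of classes can be estimated with $O(1/\epsilon^2)$ samples, uniformly in $n$, if and only if their interim widths are bounded.

The restriction to large $N$ in Theorem~\ref{thm:lower} is necessary. The class of all functions $\{0,1\}^n\to[0,\gamma]$ has width $\Theta(\gamma\sqrt n)$, while error $\gamma$ is achievable with no samples.

\subsection{Applications}

\paragraph{Aggregative Problems.}
Rewards often depend on the data only through a total, such as total demand or a tally of votes. Let $A$ be an abelian group, fix maps $\phi_i:T_i\to A$, and put $S(\bt)=\sum_i\phi_i(t_i)$. Let $\Delta$ be the set of nonzero differences $\phi_i(x)-\phi_i(x')$, over all $i$, $x$, and $x'$. These are the changes that a single agent can make to the total. We assume that $\Delta$ is finite, so the domain is effectively finite.

\begin{theorem}\label{thm:agg}
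The class of all $[0,1]$-valued functions of $S$ has $W^2\le|\Delta|$. Consequently, the laws of $S$ under $\bE$ and $\bD$ have expected total variation distance $O(\sqrt{|\Delta|/N})$, for every $n$.
\end{theorem}

For example, $O(k/\epsilon^2)$ samples suffice for a sum of any number of integers in $\{0,\dots,k-1\}$. The proof, in Appendix~\ref{app:agg}, reduces the width to an inequality about sums of independent bits.

\paragraph{Anonymous Problems.}
Let every $T_i$ be $[k]$. An anonymous hypothesis is a function of the histogram of types. Examples include the normalized revenue of a symmetric auction with $k$ bidder types, the outcome of an anonymous voting rule, and the expected reward of an online algorithm whose unlabeled inputs arrive in random order.

\begin{theorem}\label{thm:anon}
On every anonymous problem, the PERM has expected regret at most $\epsilon$ with $O(k\min\{n,k\}/\epsilon^2)$ samples. For all $n$, $k\ge4$, and $\epsilon\le1/64$, some anonymous problem without costs requires $\Omega(k\min\{n,k\}/\epsilon^2)$ samples.
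\end{theorem}

\begin{proof}
The histogram is a sum of standard basis vectors of $\mathbb Z^k$, so $|\Delta|=k(k-1)$. Theorem~\ref{thm:agg} and Section~\ref{sec:examples} give $W^2\le k\min\{n,k\}$, and Theorem~\ref{thm:upper} applies. The lower bound is in Appendix~\ref{app:anon}.
\end{proof}

\subsection{Rotating the Sample into Its Ghost: Proof of Lemma~\ref{lem:main}}\label{sec:rotation}

For each $i$, draw $2N_i$ points $x_{ij}^+,x_{ij}^-\sim D_i$, for $j\in[N_i]$, and a uniformly random orthonormal pair $(u_i,v_i)$ in $\R^{N_i}$. All these draws are independent. For $\theta\in[0,\pi]$, define
\[
a_i(\theta)=u_i\cos\theta+v_i\sin\theta,\qquad b_i(\theta)=a_i'(\theta)=-u_i\sin\theta+v_i\cos\theta.
\]
The \emph{active point} $z_{ij}(\theta)$ is $x_{ij}^+$ if $a_{ij}(\theta)\ge0$, and $x_{ij}^-$ otherwise. Let $\bQ(\theta)$ be the product distribution whose $i$-th marginal gives weight $a_{ij}(\theta)^2$ to $z_{ij}(\theta)$.

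For every fixed $\theta$, the pair $(a_i(\theta),b_i(\theta))$ is again a uniformly random orthonormal pair. Thus the law of $\bQ(\theta)$ does not depend on $\theta$. We regard $z(0)$ as the actual sample, so that $\bQ(0)$ is the distribution $\bQ$ of Lemma~\ref{lem:main}.

\begin{lemma}[Endpoints]\label{lem:ends}
For every $h$,
\[
\E\big[h(\bQ(0))\mid z(0)\big]=h(\bE),\qquad \E\big[h(\bQ(\pi))\mid z(0),u\big]=h(\bD).
\]
\end{lemma}

\begin{proof}
Almost surely no $u_{ij}$ is zero. Since $a_i(\pi)=-u_i$, the points $z_{ij}(0)$ and $z_{ij}(\pi)$ are $x_{ij}^+$ and $x_{ij}^-$ in some order. It follows that $z(0)$ and $z(\pi)$ are two independent samples, and that they are jointly independent of $u$.

Given $z(0)$, the marginals of $\bQ(0)$ are independent. Their means are $E_i$, because $\E u_{ij}^2=1/N_i$. Given $z(0)$ and $u$, the marginals of $\bQ(\pi)$ are independent with means $D_i$. Apply \eqref{eq:multi} in both cases.
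\end{proof}

The weight of $x_{ij}^\pm$ is $\max\{\pm a_{ij}(\theta),0\}^2$. It is continuously differentiable in $\theta$, even when the active point changes. We may therefore define the velocity $V_h(\theta)=\frac{d}{d\theta}h(\bQ(\theta))$. By multilinearity,
\begin{equation}\label{eq:velocity}
V_h(\theta)=2\sum_{i=1}^n\sum_{j=1}^{N_i}a_{ij}(\theta)\,b_{ij}(\theta)\,h_i^{\bQ(\theta)}\big(z_{ij}(\theta)\big).
\end{equation}
Centering the interim functions does not affect this formula, since $\langle a_i,b_i\rangle=0$.

\begin{lemma}[Velocity]\label{lem:velocity}
Fix $\theta$. Condition on all points $x_{ij}^\pm$ and all vectors $a_i(\theta)$, which together determine $\bQ(\theta)$. Then, for finite $\HH$ and every convex $\Phi$,
\[
\E\,\Phi\big(V(\theta)\big)\le\E\,\Phi\Big(4\sum_i\frac{G^{\bQ(\theta),i}}{\sqrt{N_i}}\Big).
\]
\end{lemma}

\begin{proof}
We omit $\theta$ from the notation. Under the conditioning, the $b_i$ are independent, and $b_i$ is uniform on the unit sphere of the hyperplane $a_i^\perp$. Let $R_i$ be independent copies of the length of a standard Gaussian in $\R^{N_i-1}$. Then $R_ib_i$ is a standard Gaussian in $a_i^\perp$.

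Define $\nu_{i,h}=\big(a_{ij}h_i^\bQ(z_{ij})\big)_j\in\R^{N_i}$. This vector lies in $a_i^\perp$, because $\sum_ja_{ij}^2h_i^\bQ(z_{ij})=\E_{Q_i}h_i^\bQ=0$. Moreover,
\[
\langle\nu_{i,h},\nu_{i,f}\rangle=\sum_ja_{ij}^2\,h_i^\bQ(z_{ij})f_i^\bQ(z_{ij})=\E_{Q_i}\big[h_i^\bQ f_i^\bQ\big].
\]
Hence the vectors $\Gamma^i=(\langle\nu_{i,h},R_ib_i\rangle)_h$ are independent, and $\Gamma^i$ has the law of $G^{\bQ,i}$. By \eqref{eq:velocity},
\[
V=\E_R\Big[\sum_i\frac2{\E R_i}\,\Gamma^i\Big].
\]
Jensen's inequality gives $\E\Phi(V)\le\E\Phi\big(\sum_i\frac2{\E R_i}G^{\bQ,i}\big)$. Lemma~\ref{lem:gauss}(c) gives $2/\E R_i\le4/\sqrt{N_i}$, and Lemma~\ref{lem:gauss}(a) finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By Lemma~\ref{lem:ends}, for either choice of $\bP$ the vector $(h(\bP)-h(\bD))_h$ is a conditional expectation of
\[
\big(h(\bQ(0))-h(\bQ(\pi))\big)_h=\frac1\pi\int_0^\pi\big(-\pi V(\theta)\big)\,d\theta.
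\]
Two applications of Jensen's inequality give
\[
\E\,\Phi\big((h(\bP)-h(\bD))_h\big)\le\frac1\pi\int_0^\pi\E\,\Phi\big(-\pi V(\theta)\big)\,d\theta.
\]
Apply Lemma~\ref{lem:velocity} to the convex function $y\mapsto\Phi(-\pi y)$. The Gaussians are symmetric and $\bQ(\theta)$ has the law of $\bQ$. Thus, for each $\theta$, the integrand is at most the claimed bound.
\end{proof}

\section{Localization to Near-optimal Hypotheses}\label{sec:local}

A learner for a fixed problem without costs need not estimate hypotheses that are far from optimal. To capture this, we penalize each hypothesis by its suboptimality, as in offset Rademacher complexity \cite{LRS15}. Let $\gap_\bQ(h)=\opt(\bQ)-h(\bQ)$, and for $s\ge0$ define
\[
W_s=\sup_\bQ\E\sup_{h\in\HH}\big(G_h^\bQ-s\cdot\gap_\bQ(h)\big).
\]
This quantity is nonincreasing in $s$, and $W_0=W$.

\begin{theorem}\label{thm:local}
Let $N\ge2$ and $s=\sqrt N/(4\pi)$. Without costs, the expected regret of the PERM is at most $20\pi W_s/\sqrt N$.
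\end{theorem}

\begin{proof}
We use the path of Section~\ref{sec:rotation} with $N_i=N$. Write $M(\theta)=\opt(\bQ(\theta))$, $y_h(\theta)=\gap_{\bQ(\theta)}(h)$, and $\Lambda=W_s/s$. By \eqref{eq:velocity} we have $|V_h|\le2n$, so $M$ and $y_h$ are Lipschitz. Let
\[
Z(\theta)=\sup_{f\in\HH}\big(-V_f(\theta)-y_f(\theta)/\pi\big).
\]
The gaps are fixed under the conditioning in Lemma~\ref{lem:velocity}. That lemma and Gaussian symmetry therefore give $\E Z(\theta)\le4W_s/\sqrt N=\Lambda/\pi$.

For almost every $\theta$ and every $h$, we have $y_h'-y_h/\pi\le M'+Z$. Multiplying by $e^{1-\theta/\pi}$ and integrating gives, simultaneously for all $h$,
\[
y_h(\pi)\le e\,y_h(0)+I,\qquad I=\int_0^\pi e^{1-\theta/\pi}\big(M'(\theta)+Z(\theta)\big)\,d\theta.
\]
Since $\E M(\theta)$ is constant, the term with $M'$ has expectation zero. Hence $\E I\le(e-1)\Lambda$.

Let $B=\E M(0)-\opt(\bD)$. If $h$ is chosen as a function of $z(0)$ and $u$, Lemma~\ref{lem:ends} gives $\E y_h(\pi)=B+\E\,\gap_\bD(h)$. Therefore
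\begin{equation}\label{eq:gronwall}
B+\E\,\gap_\bD(h)\le e\,\E y_h(0)+(e-1)\Lambda.
\end{equation}
First choose $h$ arbitrarily close to optimal for $\bQ(0)$. Then \eqref{eq:gronwall} gives $B\le(e-1)\Lambda$.

Next choose the PERM $\hat h$, which depends only on $z(0)$. Lemma~\ref{lem:ends} gives $\E\hat h(\bQ(0))=\E\,\opt(\bE)\ge\opt(\bD)$, so $\E y_{\hat h}(0)\le B$. By \eqref{eq:gronwall},
\[
\E\,\gap_\bD(\hat h)\le(e-1)(B+\Lambda)\le e(e-1)\Lambda\le5\Lambda.\qedhere
\]
\end{proof}

On a finite domain, the leading term of the regret is thus determined by the hypotheses that are tied for the optimum.

\begin{theorem}\label{thm:ties}
Suppose the domain is finite and $\HH$ is closed. Let $r_N$ be the minimax expected regret without costs, and let
\[
W^*=\sup_\bQ\E\max_{h:\,\gap_\bQ(h)=0}G_h^\bQ.
\]
Then $W^*/4\le\liminf_N\sqrt N\,r_N\le\limsup_N\sqrt N\,r_N\le20\pi W^*$, and the PERM achieves the upper bound.
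\end{theorem}

\begin{proof}
The lower bound is in Appendix~\ref{app:lower}. For the upper bound, it suffices to show that $w=\lim_{s\to\infty}W_s$ is at most $W^*$.

Let $F_s(\bQ)$ be the expectation in the definition of $W_s$. It is continuous in $\bQ$ by \eqref{eq:explicit}, and nonincreasing in $s$. The sets $\{\bQ:F_s(\bQ)\ge w\}$ are therefore nonempty, compact, and nested, so they share a point $\bQ$. Since $\HH$ is compact, $F_s(\bQ)$ decreases to the expected maximum of $G_h^\bQ$ over the hypotheses with zero gap. Hence $W^*\ge w$.
\end{proof}

\section{Correlated Data: Bayesian Networks}\label{sec:bn}

Fix a directed acyclic graph on the coordinates, numbered in topological order, and suppose all $T_i$ are finite. For example, the classification model of \cite{GHTZ21} is the graph in which the label is the only parent of every feature.

A \emph{context} $\rho$ consists of a node $i$ and an assignment to its parents. A \emph{cell} $(\rho,x)$ also assigns a value $x$ to $i$. A network $\bQ$ specifies a conditional distribution $Q_\rho$ on $T_i$ for each context. Write $\bQ(\rho)$ and $\bQ(\rho,x)$ for the probabilities of contexts and cells. The \emph{empirical network} $\bE$ uses the observed conditional frequencies, and is arbitrary at unobserved contexts.

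The analogue of \eqref{eq:explicit} is $G^\bQ=\sum_\rho G^{\bQ,\rho}$, where
\[
G_h^{\bQ,\rho}=\sum_x\sqrt{\bQ(\rho,x)}\;h_\rho^\bQ(x)\,g_{\rho x},\qquad h_\rho^\bQ(x)=\E_\bQ[h\mid\rho,x]-\E_\bQ[h\mid\rho],
\]
and cells of probability zero are omitted.

Consider sums $\xi=\sum_i\xi_i$ in which $\xi_i$ depends on node $i$ and its parents, and has mean zero given the parents. The summands are martingale differences, so they are orthogonal. It follows that $\Var(G_h^\bQ)$ is the squared norm of the projection of $h$ onto the space of such sums. In particular, \eqref{eq:var}, \eqref{eq:abs}, and \eqref{eq:stat} remain valid.

Let $W(\HH,\bD)$ be the supremum of $\E\sup_hG_h^\bQ$ over networks $\bQ$ whose cell probabilities are all within a factor $2$ of those of $\bD$.

\begin{theorem}\label{thm:bn}
There is a universal constant $C$ with the following property. If every cell of $\bD$ has probability at least $\beta$, and $N\ge C\beta^{-3}\ln(2n/\beta)$, then
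\[
\E\|\bE-\bD\|_\HH\le\frac{C\,(W(\HH,\bD)+1)}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
There are at most $n/\beta$ cells, and at most as many contexts.

\emph{Reduction to a product distribution.}
Given a network $\bQ$, draw $z_\rho\sim Q_\rho$ independently for all contexts. In topological order, set $t_i=z_\rho$ for the context $\rho$ that occurs at node $i$. Then $\bt\sim\bQ$, so each $h$ becomes a hypothesis on a product space with one coordinate per context.

Whether $\rho$ occurs does not depend on $z_\rho$, and $z_\rho$ is irrelevant if it does not occur. The interim function of coordinate $\rho$ is therefore $\bQ(\rho)h_\rho^\bQ$ on the support of $Q_\rho$. Its Gaussian process is $\sqrt{\bQ(\rho)}\,G^{\bQ,\rho}$.

\emph{Extracting independent samples.}
Let $m_\rho=\lceil N\bD(\rho)/2\rceil\ge2$. By a Chernoff bound, every $\rho$ occurs in at least $m_\rho$ samples, except with probability $(n/\beta)e^{-\beta N/8}\le N^{-1/2}$. Independently for each context, select $m_\rho$ of these samples uniformly at random, and record their values at the node of $\rho$. If there are too few, record $m_\rho$ fresh draws from $D_\rho$ instead.

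The selections at node $i$ depend only on earlier coordinates and independent randomness. Revealing the coordinates in topological order thus shows that all recorded values are independent, with laws $D_\rho$.

Let $\bE'$ be the network built from the recorded values. When every context has enough samples, \eqref{eq:multi} shows that $h(\bE)$ is the expectation of $h(\bE')$ given the data. By Jensen's inequality, Lemma~\ref{lem:main}, and Lemma~\ref{lem:gauss}(a),
\begin{equation}\label{eq:bn}
\E\|\bE-\bD\|_\HH\le\frac1{\sqrt N}+4\pi\,\E\Big[\max_\rho\sqrt{\bQ(\rho)/m_\rho}\cdot\sup_h|G_h^\bQ|\Big],
\end{equation}
where $\bQ$ is the random reweighting of $\bE'$ from Lemma~\ref{lem:main}.

\emph{Controlling the reweighted network.}
Apply Lemma~\ref{lem:main} with $\bP=\bQ$ to the indicator of one cell. By \eqref{eq:var} and $m_\rho\ge\beta N/2$, the Gaussian on the right has variance at most $8\pi^2/(\beta N)$. Taking $\Phi(y)=e^{\lambda y}$ gives
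\[
\Pr\big[|\bQ(\rho,x)-\bD(\rho,x)|>\beta/2\big]\le2e^{-\beta^3N/(64\pi^2)}.
\]
If no cell deviates by more than $\beta/2$, then $\bQ$ is within a factor $2$ of $\bD$, and $\bQ(\rho)/m_\rho\le4/N$. By \eqref{eq:abs}, this case contributes at most $(4W(\HH,\bD)+1)/\sqrt N$ to the expectation in \eqref{eq:bn}.

In the remaining case we use $\bQ(\rho)/m_\rho\le2/(\beta N)$ and $\E_g\sup_h|G_h^\bQ|\le\frac12\sqrt{n/\beta}$. This case has probability at most $2(n/\beta)e^{-\beta^3N/(64\pi^2)}$, so it contributes at most $1/\sqrt N$ when $C$ is large.
\end{proof}

As an application, consider an arbitrary feature map, such as a quantized neural network, chosen before the samples are drawn.

\begin{theorem}\label{thm:bits}
Fix a map $S$ from the domain to $\{0,1\}^m$. If every cell of $\bD$ has probability at least $\beta$, then
\[
O\Big(\frac m{\beta\epsilon^2}+\frac1{\beta^3}\log\frac{2n}\beta\Big)
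\]
samples suffice to estimate all $[0,1]$-valued functions of $S$ with expected error $\epsilon$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bn}, it suffices to show that $W(\HH,\bD)\le\sqrt{m/\beta}$. We follow the usual proof of the level-1 inequality \cite{OD14}. Fix a network $\bQ$ whose cells have probability at least $\beta/2$, and let $p_y=\Pr_\bQ[S=y]$.

Let $\xi=\sum_i\xi_i$ be a sum of martingale differences as above, with $\E\xi^2=1$. Then $\|\xi_i\|_\infty^2\le\frac2\beta\E\xi_i^2$, so the Azuma--Hoeffding bound gives $\E e^{\lambda\xi}\le e^{\lambda^2/\beta}$. For $p_y>0$, Jensen's inequality gives
\[
\E[\xi\mid S=y]\le\inf_{\lambda>0}\Big(\frac\lambda\beta+\frac{\ln(1/p_y)}\lambda\Big)=2\sqrt{\frac{\ln(1/p_y)}\beta}.
\]
The quantity $\sigma_y$ in \eqref{eq:stat} is the supremum of $p_y\E[\xi\mid S=y]$ over such $\xi$. The entropy of $S$ is at most $m\ln2$, so concavity gives $\sum_y\sigma_y\le2\sqrt{m/\beta}$. Now apply \eqref{eq:stat}.
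\end{proof}

\section{Future Directions and Other Related Works}

\paragraph{Empirical Processes.}
For $n=1$, the interim function is the centered hypothesis itself. Theorems~\ref{thm:upper} and \ref{thm:lower} then correspond to the Gaussian characterization of Gin\'e and Zinn \cite{GZ91}. For general $n$, the map $h\mapsto h(\bE)$ is a multi-sample $U$-process. Classical inequalities for such processes treat each order of interaction separately, with constants that grow with the order \cite{dlPG99}. Our random weights are a variant of the Bayesian bootstrap \cite{Rub81}. Ivanisvili, van Handel, and Volberg \cite{IvHV20} proved a dimension-free analogue of the Maurey--Pisier inequality on the discrete cube, using biased random signs.

\paragraph{A Fixed Accuracy.}
The interim width characterizes bounds $d/\epsilon^2$ that hold for all $\epsilon$. It does not determine the sample complexity at one fixed accuracy, or the slower rates of classes with infinite width. Thus it settles the question of \cite{HMS26} about infinite products only for the rate $1/\sqrt N$. We leave open whether there is a scale-sensitive version.

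\paragraph{Particular Optimal Hypotheses.}
Theorem~\ref{thm:local} holds however the PERM breaks ties. Other arguments exploit special properties of a selected optimal hypothesis. Examples are strong monotonicity \cite{GHZ19,GHTZ21,HG26} and the dimension-free bound for prophet inequalities \cite{JKMS24}. We do not derive those results from the interim width, and a common explanation would be interesting.

\paragraph{Sums and Rare Contexts.}
The literature on Poisson multinomial distributions \cite{DKT15,DKS16} learns the law of a histogram from histograms alone. That task is harder than ours, since Theorem~\ref{thm:agg} uses the individual coordinates of each sample. Finally, Theorem~\ref{thm:upper} needs no lower bound on any probability. We do not know whether the assumption on $\beta$ in Theorem~\ref{thm:bn} can be removed for Markov chains.

\appendix

\section{Lower Bounds: Proofs of Theorems~\ref{thm:lower} and \ref{thm:ties}}\label{app:lower}

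Both lower bounds follow from a standard type of local Bayesian calculation.

\begin{lemma}\label{lem:bayes}
Let $\mathcal F$ be a compact family of real functions on a finite product domain. Let $q$ be a product distribution with full support, and let $\mathcal F^*$ be the set of maximizers of $f(q)$ in $\mathcal F$. The minimax expected regret $r_N$ of choosing from $\mathcal F$ satisfies
\[
\liminf_N\sqrt N\,r_N\ge\big(1-2^{-1/2}\big)\,\E\max_{f\in\mathcal F^*}G_f^q.
\]
\end{lemma}

\begin{proof}
Identify a product distribution with its vector of marginals. Draw the true marginals $p_i$ independently from Dirichlet distributions with parameters $Nq_i$, and let $\hat p_i$ be the empirical marginals of $N$ samples. Under the posterior, the $p_i$ are independent with means $\bar p_i=(q_i+\hat p_i)/2$. By \eqref{eq:multi}, the posterior mean of $f(p)$ is $f(\bar p)$. Writing $M(p)=\max_ff(p)$, we obtain
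\[
r_N\ge\E M(p)-\E M(\bar p).
\]

Let $\zeta_i$ be independent centered Gaussians with covariances $\mathrm{diag}(q_i)-q_iq_i^\top$, and let $\zeta'$ be an independent copy of $\zeta$. By the central limit theorem, $\sqrt N(p-q,\hat p-p)$ converges in law to $(\zeta,\zeta')$. Hence $\sqrt N(\bar p-q)$ converges to $(\zeta+\zeta')/2$, which has the law of $\zeta/\sqrt2$. All these vectors have bounded second moments.

The function $M$ is Lipschitz. By Danskin's formula for the derivative of a maximum, its directional derivative at $q$ in direction $\zeta$ is $\max_{f\in\mathcal F^*}\sum_i\langle f_i^q,\zeta_i\rangle$. This has the law of $\max_{f\in\mathcal F^*}G_f^q$; call its mean $w^*$. The delta method and uniform integrability give
\[
\sqrt N\big(\E M(p)-M(q)\big)\to w^*,\qquad\sqrt N\big(\E M(\bar p)-M(q)\big)\to w^*/\sqrt2.
\]
Subtracting proves the lemma.
\end{proof}

Since $1-2^{-1/2}>\frac14$, the lower bound of Theorem~\ref{thm:ties} follows by applying the lemma on the support of each $\bQ$.

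\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\bQ$ and a finite $\HH_0\subseteq\HH$ with $\E\max_{h\in\HH_0}G_h^\bQ>w$. Set $c(h)=h(\bQ)$ on $\HH_0$, and $c(h)=3$ elsewhere. Every member of $\HH_0$ is then better than every non-member on all distributions, so we may assume that the learner chooses from $\HH_0$.

Partition each $T_i$ into finitely many sets of positive $Q_i$-measure, using the trivial partition in all but finitely many coordinates. Averaging the interim functions over these sets approximates the covariance of $G^\bQ$ on $\HH_0$ as closely as we wish. We can therefore choose the partitions so that the resulting Gaussian vector still has expected maximum greater than $w$.

Consider the product distributions that change only the probabilities of these sets, and keep the conditional distributions within them. A sample is informative only through the sets that contain its coordinates. This gives a problem on a finite domain, whose interim functions at $\bQ$ are the averaged ones. All of $\HH_0$ is tied at $\bQ$ after subtracting costs, so Lemma~\ref{lem:bayes} gives the regret bound.

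Finally, maximizing estimated reward minus cost over $\HH_0$ turns an estimator into a learner whose regret is at most twice the estimation error. This gives the bound for estimators.
\end{proof}

\section{Missing Proofs about Aggregative and Anonymous Problems}

\subsection{Upper Bound: Proof of Theorem~\ref{thm:agg}}\label{app:agg}

The key fact is that a sum of independent bits explains only a bounded total share of the variances of its summands.

\begin{lemma}\label{lem:bits}
Let $B_1,\dots,B_m$ be independent bits with means $p_i\in(0,1)$, and let $K=\sum_iB_i$. Then
\[
\sum_{i=1}^m\frac{\Var\big(\E[B_i\mid K]\big)}{p_i(1-p_i)}\le2.
\]
\end{lemma}

\begin{proof}
Let $\mu_i(j)=\E[B_i\mid K=j]$, and let $r_i$ be the mass function of $K-B_i$. It is log-concave, being a convolution of Bernoulli laws. Given $K=j$, the odds of $B_i=1$ are $\frac{p_i}{1-p_i}\cdot\frac{r_i(j-1)}{r_i(j)}$, which is nondecreasing in $j$ (cf.\ Efron \cite{Efr65}).

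Thus the increments $\eta_i(j)=\mu_i(j+1)-\mu_i(j)$ are nonnegative for $0\le j<m$. They sum to $1$ over $i$, because $\sum_i\mu_i(j)=j$. Moreover,
\[
\Var\big(\mu_i(K)\big)=\mathrm{Cov}\big(B_i,\mu_i(K)\big)=p_i(1-p_i)\sum_jr_i(j)\,\eta_i(j).
\]
Since $r_i(j)\le\Pr[K\in\{j,j+1\}]$ for every $i$, the sum in the lemma is at most
\[
\sum_j\Pr\big[K\in\{j,j+1\}\big]\sum_i\eta_i(j)\le2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Fix $\bQ$, and let $q_i$ be the law of $Y_i=\phi_i(t_i)$. By \eqref{eq:stat} and the Cauchy--Schwarz inequality,
\[
\Big(\E\sup_hG_h^\bQ\Big)^2\le\frac\tau{2\pi},\qquad\text{where }\tau=\sum_{y:\,\Pr[S=y]>0}\frac{\sigma_y^2}{\Pr[S=y]}.
\]
It suffices to prove $\tau\le6|\Delta|$.

Writing each variance as a sum over unordered pairs in the support of $q_i$ gives
\[
\sigma_y^2=\sum_i\sum_{\{a,b\}}q_i(a)q_i(b)\big(\Pr[S=y\mid Y_i=b]-\Pr[S=y\mid Y_i=a]\big)^2.
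\]
Put $\psi_{iab}=\mathbf 1[Y_i=b]/q_i(b)-\mathbf 1[Y_i=a]/q_i(a)$. By Bayes' rule,
\begin{equation}\label{eq:tau}
\tau=\sum_i\sum_{\{a,b\}}q_i(a)q_i(b)\,\E\big[\E[\psi_{iab}\mid S]^2\big].
\end{equation}
For each $d\in\Delta$, the pairs $\{a,a+d\}$ form a graph of maximum degree at most two, which is a union of three matchings. Hence $3|\Delta|$ matchings cover all pairs in \eqref{eq:tau}. We show that each matching contributes at most $2$.

Fix one of them, and write each of its pairs as $(a,b)$ with $b=a+d$. Let $Z_i$ be the pair containing $Y_i$ if there is one, and let $Z_i=Y_i$ otherwise. Given $Z=(Z_i)_i$, each $Y_i$ is either determined, or equal to $a+B_id$ for its pair $(a,b)$ and a nondegenerate bit $B_i$. These bits are conditionally independent. If $K$ is their sum, then $S$ is a function of $(Z,K)$. By Jensen's inequality, conditioning on $(Z,K)$ in place of $S$ can only increase the terms of \eqref{eq:tau}.

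For a pair $(a,b)$ of the matching, $\psi_{iab}$ vanishes unless $Z_i=(a,b)$. On that event, let $\alpha=q_i(a)+q_i(b)$ and $p=q_i(b)/\alpha$. Then $p=\E[B_i\mid Z]$, and
\[
\psi_{iab}=\frac{B_i-p}{\alpha\,p(1-p)},\qquad q_i(a)q_i(b)=\alpha^2p(1-p).
\]
The total contribution of the matching is therefore at most
\[
\E_Z\sum_i\frac{\Var\big(\E[B_i\mid Z,K]\ \big|\ Z\big)}{\Var(B_i\mid Z)},
\]
where the sum is over the undetermined coordinates. This is at most $2$ by Lemma~\ref{lem:bits}. Hence $W^2\le|\Delta|$, and Theorem~\ref{thm:upper} gives the bound on the total variation distance.
\end{proof}

\subsection{Lower Bound: Proof of Theorem~\ref{thm:anon}}\label{app:anon}

We adapt the finite-domain construction of \cite{GHTZ21}, giving each relevant agent its own default type. Let $r=\min\{n,\lfloor k/2\rfloor\}$ and $\ell=\lfloor k/4\rfloor$. We use $r$ default types $a_1,\dots,a_r$ and $2\ell$ special types $(j,b)\in[\ell]\times\{\pm1\}$. Put $\gamma=32\epsilon\le\frac12$.

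For $\sigma\in\{\pm1\}^{r\times\ell}$, define $\bD_\sigma$ as follows. Agent $i\le r$ has type $a_i$ with probability $1-\frac1{2r}$, and type $(j,b)$ with probability $\frac{1+\gamma b\sigma_{ij}}{4r\ell}$. Every agent $i>r$ has type $a_1$.

For $\omega\in\{\pm1\}^{r\times\ell}$, let $h_\omega$ indicate that the histogram is obtained from the all-default histogram by replacing one $a_i$ with $(j,\omega_{ij})$, for some $i$ and $j$. This hypothesis is anonymous. Such a histogram arises only when agent $i$ alone has a special type. Hence
\[
h_\omega(\bD_\sigma)=\Big(1-\frac1{2r}\Big)^{r-1}\sum_{i,j}\frac{1+\gamma\,\omega_{ij}\sigma_{ij}}{4r\ell}.
\]
The first factor is at least $\frac12$, so each entry with $\omega_{ij}\ne\sigma_{ij}$ adds at least $\frac\gamma{4r\ell}$ to the regret.

If $\sigma$ and $\sigma'$ differ in one entry, the Kullback--Leibler divergence between $\bD_\sigma$ and $\bD_{\sigma'}$ is
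\[
\frac\gamma{2r\ell}\ln\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma^2}{r\ell}.
\]
For $N\le r\ell/(4\gamma^2)$, Pinsker's inequality bounds the total variation distance between the laws of the $N$ samples by $\frac12$. For uniformly random $\sigma$, any learner thus gets each entry wrong with probability at least $\frac14$. Its expected regret is at least $\gamma/16=2\epsilon$. Since $r\ell=\Omega(k\min\{n,k\})$, the lower bound follows. \qed

\end{document}
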